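# Vector optimization and quasimonotone subdifferentials

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask what generalized monotonicity of the Clarke subdifferential of a vector function implies about the function itself. Consider two locally Lipschitz criteria on an open convex subset of a Banach space, with linearly independent subgradients at every point. We prove that both are pseudoconvex if and only if their product subdifferential is quasimonotone for the Pareto cone and each satisfies a minimality condition. This condition holds for all differences of Clarke regular functions. For Clarke regular criteria, independence can be weakened to the absence of Pareto critical points. Under these hypotheses the solutions of the Minty vector variational inequality are the efficient solutions. For a continuous family of ordering cones, we show that Minty solutions are efficient in all smooth problems with a pseudomonotone Jacobian of full rank exactly when there is one criterion, or there are two criteria and the cone is constant.

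**Keywords** Vector variational inequalities · Quasimonotone mappings · Pseudoconvex functions · Variable ordering cones · Rank-one theorem

**Mathematics Subject Classification (2020)** 26B25 · 49J52 · 49J40 · 90C29

## 1 Introduction

Karamardian [11] showed that a differentiable function is pseudoconvex exactly when its gradient is pseudomonotone. Nonsmooth results of this type were obtained by Luc [12], Penot and Quang [13] and Aussel [3]. In vector optimization, Giannessi [10] identified the efficient solutions of a differentiable convex problem with the solutions of a Minty inequality. Yang et al. [16] extended this principle to pseudoconvex components, Crespi et al. [9] studied general ordering cones, and Al-Homidan and Ansari [2] treated nonsmooth invex functions. In these vector results, generalized convexity of the objective, or generalized monotonicity of its individual components, is assumed.

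Rezaie and Zafarani [14, Definition 4.2] work with pseudomonotonicity and quasimonotonicity of the whole product $\partial f=\partial f_1\times\dots\times\partial f_n$, relative to a family of cones $C(y)$. They pass from generalized convexity of the components to monotonicity of $\partial f$ [14, Remark 4.2], and use monotonicity to obtain Minty solutions [14, Theorems 4.5 and 5.5]. To solve the optimization problem, however, they assume generalized convexity again [14, Corollary 5.1]. It is therefore natural to ask for the converse. *Does monotonicity of $\partial f$ in their sense already force the components to be pseudoconvex, and the Minty solutions to be efficient?*

Their conditions place no direct restriction on directions in which the criteria conflict. For instance, $f=(g,-g)$ satisfies them for every locally Lipschitz $g$, so some nondegeneracy is needed. They also have no force at a point unless *all* subgradients there have the required sign.

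The closest earlier work that we know is by Cambini and Komlósi [7], on scalarization of vector pseudomonotonicity, and by Cambini [6]. The latter showed that two notions of vector quasiconcavity coincide for continuous bicriteria functions, and gave a first order characterization. For $C^1$ functions the special role of two criteria has an elementary explanation: a continuous derivative cannot pass from the fourth quadrant to the second without meeting $\mathbb R^2_+\cup(-\mathbb R^2_+)$. The derivative of a Lipschitz function can do so, and Example 3.1 below shows that this changes the answer.

In this article we answer the question for the kernel $\eta(x,y)=x-y$. The main result characterizes componentwise pseudoconvexity for two Lipschitz criteria with independent subgradients. Its proof shows that the level surfaces are convex in an open cone of directions, and then controls their singular curvature by Alberti's rank-one theorem [1]. We also determine all continuous families of cones for which the Minty principle holds for smooth pseudomonotone problems of full rank.

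Section 2 contains definitions and preliminary results. The bicriteria theorems are proved in Sect. 3 and applied to variational inequalities in Sect. 4. Variable cones and three or more criteria are treated in Sect. 5.

## 2 Preliminaries

Let $X$ be a real Banach space and $K\subseteq X$ a nonempty open convex set. All functions on $K$ are locally Lipschitz. For $g:K\to\mathbb R$, we denote Clarke's derivative and subdifferential by $g^\circ$ and $\partial g$. For $A\subseteq X^*$, the notation $\langle A,v\rangle>0$ means that $\langle\xi,v\rangle>0$ for every $\xi\in A$, and similarly for other inequalities.

We use the following facts from [8].

- The set $\partial g(x)$ is nonempty, convex and w\*-compact, and is bounded by any local Lipschitz constant.
- The function $g^\circ(x;v)=\max\langle\partial g(x),v\rangle$ is upper semicontinuous in $(x,v)$. Hence an inequality $\langle\partial g(x),v\rangle>\delta$ persists near $(x,v)$.
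- If the directional derivative $g'(x;v)$ exists, it belongs to $\langle\partial g(x),v\rangle$.
- (Lebourg's theorem) If $x\neq y$, then $g(y)-g(x)\in\langle\partial g(z),y-x\rangle$ for some $z\in(x,y)$.

The function $g$ is *regular* if $g'(x;v)$ exists and equals $g^\circ(x;v)$ for all $x,v$. Continuous convex functions and $C^1$ functions are regular.

For $f:K\to\mathbb R^n$, put $\langle\partial f(x),v\rangle=\prod_i\langle\partial f_i(x),v\rangle$ and $P=\mathbb R^n_+\setminus\{0\}$. A product of compact intervals lies in $P$ exactly when all of them are nonnegative and one is positive.

An *ordering structure* is a family $C(x)\subseteq P$, $x\in K$, such that each $C(x)\cup\{0\}$ is a closed convex cone with nonempty interior. The next definition consists of parts (1)–(4) of [14, Definition 4.2], with $\eta(x,y)=x-y$.

**Definition 2.1** The mapping $\partial f$ is called as follows if the stated implication holds for all $x,y\in K$:

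1. *$C$-pseudomonotone:* $\langle\partial f(x),y-x\rangle\subseteq C(y)\Rightarrow\langle\partial f(y),y-x\rangle\subseteq C(y)$;
2. *$C$-strictly pseudomonotone:* $\langle\partial f(x),y-x\rangle\subseteq C(y)\Rightarrow\langle\partial f(y),y-x\rangle\subseteq \operatorname{int}C(y)$;
3. *$C$-quasimonotone:* $\langle\partial f(x),y-x\rangle\subseteq \operatorname{int}C(y)\Rightarrow\langle\partial f(y),y-x\rangle\subseteq C(y)$;
4. *$C$-strictly quasimonotone:* $\langle\partial f(x),y-x\rangle\subseteq \operatorname{int}C(y)\Rightarrow\langle\partial f(y),y-x\rangle\subseteq \operatorname{int}C(y)$.

Each of these properties implies (3).

**Definition 2.2** A function $g$ is *pseudoconvex* if $g(x)<g(y)$ implies $\langle\partial g(y),y-x\rangle>0$. It is *(quasi)convex along $v$* on a convex set $U$ if it is (quasi)convex on every segment in $U$ parallel to $v$.

**Definition 2.3** Let $n=2$. A point $x$ is *singular* if some $\xi_1\in\partial f_1(x)$ and $\xi_2\in\partial f_2(x)$ are linearly dependent. It is *(Pareto) critical* if $0\in\operatorname{conv}(\partial f_1(x)\cup\partial f_2(x))$. A set $Z\subseteq K$ is *thin* if every segment in $K$ is a limit of segments contained in $K\setminus Z$.

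Every critical point is singular. Small translations of a segment show that subsets of a closed affine subspace of codimension two are thin. So are subsets of $\mathbb R^d$ of zero $(d-1)$-dimensional Hausdorff measure.

**Condition (M).** *Whenever $g^\circ(x;v)>0$, every neighborhood of $x$ contains a point $z$ with $\langle\partial g(z),v\rangle>0$.*

This is a sign version of the minimality of $\partial g$ studied by Borwein and Moors [5].

**Lemma 2.1** *If $g=g_1-g_2$ with $g_1,g_2$ regular, then $g$ satisfies Condition (M).*

*Proof* If $g^\circ(x;v)>0$, each ball about $x$ contains a segment $[a,a+tv]$, $t>0$, with $g(a+tv)>g(a)$. By absolute continuity, there is a point $z$ of this segment at which $g_1$ and $g_2$ have two-sided derivatives along $v$ and $g'(z;v)>0$. Regularity gives $\langle\partial g_j(z),v\rangle=\{g_j'(z;v)\}$. Now use $\partial g\subseteq\partial g_1-\partial g_2$. □

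**Lemma 2.2**

1. *Let $g$ be quasiconvex along $v$ on an open convex set $U$. If $y,y-tv\in U$, $t>0$ and $g(y-tv)<g(y)$, then $\langle\partial g(y),v\rangle\ge0$.*
2. *If $g$ is quasiconvex on $K$, $g(x)<g(y)$ and $0\notin\partial g(y)$, then $\langle\partial g(y),y-x\rangle>0$.*
3. *Let $g$ be pseudoconvex, with $0\notin\partial g(x)$ for all $x\in K$. Then $g$ is quasiconvex, satisfies Condition (M), and*
$$g(x)\le g(y)\ \Rightarrow\ \langle\partial g(y),y-x\rangle\ge0.\tag{2.1}$$

*Proof* (1) For $z$ near $y$ we have $g(z-tv)<g(z)$, and so $g(z-rv)\le g(z)$ for $0<r<t$. Thus $g^\circ(y;-v)\le0$.

(2) Let $\zeta\in\partial g(y)$. By (1), $\langle\zeta,y-x'\rangle\ge0$ for all $x'$ near $x$. Since $\zeta\ne0$, the inequality is strict at $x'=x$.

(3) Suppose $\langle\zeta,y-x\rangle<0$ for some $\zeta\in\partial g(y)$. Pseudoconvexity gives $g(x')\ge g(y)$ for all $x'$ near $x$. As $x$ is not a local minimizer, $g(x)>g(y)$. This proves (2.1).

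If $g^\circ(x;v)>0$, then (2.1) gives $g(x+tv)>g(x)$ for small $t>0$. Hence $\langle\partial g(x+tv),v\rangle>0$, which proves (M). Finally, a point $z\in(a,b)$ with $g(z)>\max\{g(a),g(b)\}$ would satisfy both $\langle\partial g(z),z-a\rangle>0$ and $\langle\partial g(z),z-b\rangle>0$, which is impossible. □

Consequently, if every component of $f$ satisfies the assumptions of Lemma 2.2(3), then both for $Q=P$ and for $Q=\operatorname{int}P$ we have
$$\langle\partial f(x),y-x\rangle\subseteq Q\ \Rightarrow\ f(y)-f(x)\in Q\ \Rightarrow\ \langle\partial f(y),y-x\rangle\subseteq Q.\tag{2.2}$$

The following rank-one theorem is due to Alberti; see [4] for the theory of BV functions.

**Lemma 2.3** [1] *Let $\Omega\subseteq\mathbb R^m$ be open and $w\in BV_{\rm loc}(\Omega;\mathbb R^m)$. Let $D^sw$ be the part of $Dw$ that is singular with respect to Lebesgue measure. Then the density of $D^sw$ with respect to $|D^sw|$ is a matrix of rank one at $|D^sw|$-almost every point.*

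## 3 Pseudoconvex and quasiconvex components

Throughout this section $n=2$. We begin with a criterion for convexity.

**Lemma 3.1** *Let $\varphi$ be Lipschitz on an open convex set $\Omega\subseteq\mathbb R^m$. Assume that:*

1. *there is a nonempty open set $W\subseteq\mathbb R^m$ such that $\varphi$ is convex on $\Omega$ along every $w\in W$;*
2. *for almost every $h\in\Omega$ there is a proper subspace $N_h$ such that, for each $w\notin N_h$, the function $\varphi$ is convex along $w$ on some ball about $h$.*

*Then $\varphi$ is convex.*

*Proof* For $w\in W$ the distribution $\partial_w^2\varphi$ is nonnegative, so it is a Radon measure. The matrices $w\otimes w$, $w\in W$, span the symmetric matrices, because a quadratic form that vanishes on $W$ is zero. Hence $\nabla\varphi\in BV_{\rm loc}$. Write
$$D^2\varphi=G\,dh+R\,\mu,\qquad \mu=|D^s\nabla\varphi|,$$
with symmetric densities $G$ and $R$.

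At $\mu$-almost every point, $\langle Rw,w\rangle\ge0$ for all $w\in W\cap\mathbb Q^m$, and Lemma 2.3 gives $R=\pm\nu\otimes\nu$ with $\nu\ne0$. Since $W\cap\mathbb Q^m\not\subseteq\nu^\perp$, the sign is positive.

For $w\in\mathbb Q^m$, let $O_w$ be the union of the open balls on which $\varphi$ is convex along $w$. Then $\langle Gw,w\rangle\ge0$ almost everywhere on $O_w$. By (2), for almost every $h$ this inequality holds for all $w\in\mathbb Q^m\setminus N_h$, which is a dense set. So $G$ is positive semidefinite almost everywhere.

Thus $D^2\varphi$ is a positive semidefinite measure, and mollification shows that $\varphi$ is convex. □

**Lemma 3.2** *Let $\partial f$ be $P$-quasimonotone.*

1. *If $\langle\partial f_i(x),v\rangle>0$ for $i=1,2$, then both functions $t\mapsto f_i(x+tv)$ are nondecreasing for $t\ge0$, as long as $x+tv\in K$.*
2. *Let $f_1$ satisfy Condition (M), and let $\langle\partial f_2(z),v\rangle>0$ for all $z$ in an open convex set $U\subseteq K$. Then $f_1$ is quasiconvex along $v$ on $U$. The same holds with the indices exchanged.*

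*Proof* Part (1) follows from the definition and Lebourg's theorem.

For (2), suppose that $a,b,c\in U$ lie in this order on a line with direction $v$, and that $f_1(b)>\max\{f_1(a),f_1(c)\}$. Lebourg's theorem gives $x\in(a,b)$ with $f_1^\circ(x;v)>0$. By (M), there are points $z_k\to x$ in $U$ with $\langle\partial f_1(z_k),v\rangle>0$. Part (1), applied at $z_k$, gives
$$f_1(b+z_k-x)\le f_1(c+z_k-x)$$
for large $k$. In the limit $f_1(b)\le f_1(c)$, a contradiction. □

**Theorem 3.1** *Let $\partial f$ be $P$-quasimonotone and let $f_1,f_2$ satisfy Condition (M). Then $f_1$ and $f_2$ are quasiconvex on every segment in $K$ that contains no singular point.*

*Proof* By symmetry it suffices to consider $f_1$. Suppose that on such a segment $[a,b]$ the maximum $c_0$ of $f_1$ exceeds $f_1(a)$ and $f_1(b)$. Let $x_0$ be the maximizer nearest to $b$, and put $v_0=b-a$. We argue in five steps.

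(a) *Choice of coordinates.* The w\*-compact convex sets $\operatorname{conv}(\pm\partial f_1(x_0)\cup\partial f_2(x_0))$ do not contain $0$. By separation, there are $p,q\in X$, $\delta>0$ and an open ball $U\subseteq K$ about $x_0$, on which $f$ is Lipschitz, such that
$$\langle\partial f_1,p\rangle>\delta,\quad \langle\partial f_1,q\rangle<-\delta,\quad \langle\partial f_2,p\rangle>\delta,\quad \langle\partial f_2,q\rangle>\delta\quad\text{on }U.\tag{3.1}$$
In particular, $p$ and $q$ are linearly independent. Put
$$u=p-q,\qquad w_0=p+q,\qquad E=\operatorname{span}\{p,q,v_0\}.$$
Write $E=H\oplus\mathbb Ru$ with $w_0\in H$, and let $F_i(h,s)=f_i(x_0+h-su)$. Near the origin, $F_1$ decreases in $s$ at rate at least $2\delta$.

Choose $r>0$, an open ball $\Omega\subseteq H$ about $0$, and an open interval $I\ni c_0$ such that $x_0+h-su\in U$ on $\Omega\times[-r,r]$ and
$$F_1(h,r)<c<F_1(h,-r)\qquad(h\in\Omega,\ c\in I).$$
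The equation $F_1(h,s)=c$ has a unique solution $s=\varphi_c(h)\in(-r,r)$, and this solution is Lipschitz in $(h,c)$. On $\Omega\times[-r,r]$ we have
$$F_1(h,s)\le c\iff s\ge\varphi_c(h).\tag{3.2}$$
Write $x_c(h)=x_0+h-\varphi_c(h)u$.

(b) *If the restriction of $f_i$ to $x_0+E$ is differentiable at $x\in U\cap(x_0+E)$, with derivative $\ell_i$, then every $\xi\in\partial f_i(x)$ restricts on $E$ to a positive multiple of $\ell_i$.*

Take $i=2$ and set
$$V=\Big\{v\in E:\ \inf_{z\in U}\min\langle\partial f_1(z),v\rangle>0\Big\}.$$
This set is open in $E$, is convex, and contains $p$ and $-q$. By Lemma 3.2(2), $f_2$ is quasiconvex on $U$ along every $v\in V$. Lemma 2.2(1), applied to $v$ or to $-v$, gives for $v\in V$
$$\ell_2(v)>0\Rightarrow\langle\xi,v\rangle\ge0,\qquad \ell_2(v)<0\Rightarrow\langle\xi,v\rangle\le0.$$
Hence $\xi$ vanishes on $V\cap\ker\ell_2$. This set is relatively open in $\ker\ell_2$, and it is nonempty because $\ell_2(p)>0>\ell_2(-q)$. So $\xi$ vanishes on $\ker\ell_2$, and $\xi|_E$ is a multiple of $\ell_2$. Evaluation at $p$ shows that the multiple is positive.

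For $i=1$, define $V$ using $\partial f_2$. It then contains $p$ and $q$, and $\ell_1(p)>0>\ell_1(q)$, so the same argument applies.

(c) *Let $U'\subseteq U$ be open and convex, $w\in H$ and $\sigma_1<\sigma_2$. Suppose that on $U'$*
$$\langle\partial f_1,w-\sigma_1u\rangle>0,\qquad\langle\partial f_1,w-\sigma_2u\rangle<0,\qquad\langle\partial f_2,w-\sigma_ju\rangle>0\quad(j=1,2).\tag{3.3}$$
*Then $\varphi_c$ is convex along $w$ on every convex set $\Omega'\subseteq\Omega$ with $x_c(\Omega')\subseteq U'$.*

Let $h,h+\lambda w\in\Omega'$ with $\lambda>0$. Then $x_c(h+\lambda w)-x_c(h)=\lambda(w-\sigma u)$ for some $\sigma$. Since $f_1=c$ at both ends of this chord, Lebourg's theorem gives a subgradient of $f_1$ at a point of $U'$ that annihilates $w-\sigma u$. By (3.3), $\sigma_1<\sigma<\sigma_2$, and therefore $\langle\partial f_2,w-\sigma u\rangle>0$ on $U'$. Lemma 3.2(2) gives $f_1\le c$ on the chord. By (3.2), the chord lies in the epigraph of $\varphi_c$, as required.

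(d) *Every $\varphi_c$, $c\in I$, is convex.*

We have $w_0+u=2p$ and $w_0-u=2q$. So (3.3) holds on $U$, with $\sigma_1=-1$ and $\sigma_2=1$, for every $w\in H$ near $w_0$. By (c), assumption (1) of Lemma 3.1 holds for every $c$.

By Rademacher's theorem, the set where $F_1$ or $F_2$ is not differentiable is null. Its image under the Lipschitz map $(h,s)\mapsto(h,F_1(h,s))$ is also null. By Fubini's theorem, for almost every $c\in I$, step (b) applies to both functions at $x_c(h)$ for almost every $h\in\Omega$.

Fix such $c$ and $h$. For $w\in H$ put
$$\sigma(w)=\ell_1(w)/\ell_1(u),\qquad m(w)=\ell_2(w-\sigma(w)u).$$
The vectors $w-\sigma(w)u$ fill $\ker\ell_1$, and $\ell_1,\ell_2$ are independent by (3.1). Thus $N_h=\ker m$ is a proper subspace of $H$.

Let $w\notin N_h$. Replacing $w$ by $-w$ if necessary, we may assume $m(w)>0$. Take $\sigma_1=\sigma(w)-\varepsilon$ and $\sigma_2=\sigma(w)+\varepsilon$ with $\varepsilon>0$ small. Then (3.3) holds with $\ell_i$ in place of $\partial f_i$. By (b), it holds for the subdifferentials at $x_c(h)$, and hence on a ball $U'$ about that point. By (c), $\varphi_c$ is convex along $w$ near $h$.

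Lemma 3.1 now shows that $\varphi_c$ is convex for almost every $c$. By continuity in $c$, it is convex for every $c\in I$.

(e) Write $v_0=h_0-s_0u$ with $h_0\in H$. By (d) and (3.2), the function
$$t\longmapsto ts_0-\varphi_{c_0}(th_0)$$
is concave and nonnegative on a neighborhood of $0$, and it vanishes at $0$. It therefore vanishes near $0$. Thus $f_1(x_0+tv_0)=c_0$ for small $t>0$, contrary to the choice of $x_0$. □

For regular functions, a different argument shows that only the critical points must be avoided.

**Theorem 3.2** *Let $\partial f$ be $P$-quasimonotone and let $f_1,f_2$ be regular. Then $f_1$ and $f_2$ are quasiconvex on every segment in $K$ that contains no critical point.*

*Proof* Suppose not, and define $x_0,v_0,c_0$ as in the preceding proof. By separation, there are $u\in X$ and $\delta>0$ with $\langle\partial f_i,u\rangle>\delta$ near $x_0$ for $i=1,2$. Put $F_i(t,s)=f_i(x_0+tv_0-su)$.

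As in step (a), on a suitable small rectangle $[-r,r]\times[-\rho,\rho]$ the level set $F_1=c_0$ is the graph of a continuous function $\varphi:[-r,r]\to(-\rho,\rho)$. By the choice of $x_0$,
$$\varphi\le0,\qquad\varphi(0)=0,\qquad\varphi(r)<0.$$

Let $\sigma<0$ satisfy $|\sigma|r<\min\{-\varphi(r),\rho/2\}$. The function $\varphi(t)-\sigma t$ is negative at $\pm r$ and zero at $0$. So it attains its maximum $\mu\in[0,|\sigma|r]$ at an interior point $t_\sigma$. The line $\lambda(t)=\mu+\sigma t$ stays in the rectangle, and
$$F_1(t,\lambda(t))\le c_0,\quad\text{with equality at }t_\sigma\text{ and strict inequality at }\pm r.\tag{3.4}$$
Put $x_\sigma=x_0+t_\sigma v_0-\varphi(t_\sigma)u$ and $v_\sigma=v_0-\sigma u$.

Regularity and (3.4) give $f_1^\circ(x_\sigma;\pm v_\sigma)\le0$, so $\langle\partial f_1(x_\sigma),v_\sigma\rangle=\{0\}$. This has two consequences. First, $\sigma=\langle\xi,v_0\rangle/\langle\xi,u\rangle$ for $\xi\in\partial f_1(x_\sigma)$, so the map $\sigma\mapsto t_\sigma$ is injective. Second,
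$$0\le\delta(\lambda(t)-\varphi(t))\le c_0-F_1(t,\lambda(t))=o(|t-t_\sigma|).\tag{3.5}$$

Let $d=\pm v_\sigma$, and suppose $f_2^\circ(x_\sigma;d)\le0$. Then Lemma 3.2(1) applies at $x_\sigma$ to $-d+\varepsilon u$ for every $\varepsilon>0$. Letting $\varepsilon\to0$, we get $f_1\ge c_0$ at one end of the line in (3.4), which is false. Hence $f_2'(x_\sigma;\pm v_\sigma)>0$ by regularity.

Together with (3.5), this shows that $t\mapsto F_2(t,\varphi(t))$ has a strict local minimum at each of the uncountably many points $t_\sigma$. But every strict local minimizer is the unique minimizer on some interval with rational ends, so there are only countably many. This is a contradiction. □

We can now state the characterization.

**Theorem 3.3** *Assume that $K$ contains no singular point, or that $f_1,f_2$ are regular and $K$ contains no critical point. Then the following are equivalent:*

1. *$f_1$ and $f_2$ are pseudoconvex;*
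2. *$f_1,f_2$ satisfy Condition (M) and $\partial f$ is $P$-pseudomonotone;*
3. *$f_1,f_2$ satisfy Condition (M) and $\partial f$ is $P$-strictly quasimonotone;*
4. *$f_1,f_2$ satisfy Condition (M) and $\partial f$ is $P$-quasimonotone.*

*If each $f_i$ is a difference of regular functions, Condition (M) may be omitted.*

*Proof* Under either assumption, $0\notin\partial f_i(x)$ for all $x$ and $i$. By Lemma 2.2(3) and (2.2), statement (1) implies (2) and (3). Each of these implies (4). If (4) holds, both components are quasiconvex by Theorem 3.1 or Theorem 3.2, and hence pseudoconvex by Lemma 2.2(2). The last assertion follows from Lemma 2.1. □

The next two examples concern the sharpness of the assumptions.

**Example 3.1** On $K=\mathbb R^2$ let $f(t,s)=(s-|t|,\ s+2|t|)$. Both components satisfy (M) by Lemma 2.1. For $v=(\tau,\sigma)$ with $\tau\ge0$,
$$\langle\partial f(t,s),v\rangle=\begin{cases}\{(\sigma+\tau,\ \sigma-2\tau)\}&\text{if }t<0,\\ [\sigma-\tau,\sigma+\tau]\times[\sigma-2\tau,\sigma+2\tau]&\text{if }t=0,\\ \{(\sigma-\tau,\ \sigma+2\tau)\}&\text{if }t>0.\end{cases}$$
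If one of the first two sets lies in $P$, then $\sigma\ge2\tau$ and $v\neq0$, and so all three lie in $P$. The case $\tau\le0$ is symmetric. Hence $\partial f$ is $P$-pseudomonotone.

There are no critical points, and the singular points form the line $t=0$. Nevertheless, $f_1$ is not quasiconvex. So "singular" cannot be replaced by "critical" in Theorem 3.1, even for piecewise linear functions.

**Example 3.2** Let $A\subseteq\mathbb R$ be a measurable set such that $A$ and its complement have positive measure in every interval. Put $\theta(t)=\int_0^t(2\chi_A-1)$. As in Rockafellar's example [15], $\partial\theta\equiv[-1,1]$, and $\theta$ is monotone on no interval. On $\mathbb R^3$ let
$$f(x)=(x_1+\theta(x_3),\ x_2+\theta(x_3)).$$
There are no singular points, and $\partial f$ is constant, hence $P$-pseudomonotone. Neither component is quasiconvex. So Condition (M) cannot be dropped.

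## 4 Vector variational inequalities

Let $S\subseteq K$ be nonempty and convex. A point $y\in S$ is *efficient* if $f(y)-f(x)\notin C(y)$ for all $x\in S$. The Minty and Stampacchia inequalities ask for $y\in S$ such that
$$\text{(MVI)}\qquad\langle\partial f(x),y-x\rangle\not\subseteq C(y)\quad\forall x\in S,$$
$$\text{(SVI)}\qquad\langle\partial f(y),y-x\rangle\not\subseteq C(y)\quad\forall x\in S.$$
Replacing $C(y)$ by $\operatorname{int}C(y)$ defines *weak efficiency*, (MWVI) and (SWVI). If $\partial f$ is $C$-pseudomonotone, every solution of (SVI) solves (MVI), as in [14, Theorem 4.2].

**Theorem 4.1** *Let $n=2$, $C\equiv P$, and let $\partial f$ be $P$-quasimonotone. Assume one of the following:*

1. *$f_1,f_2$ satisfy Condition (M) and $K$ contains no singular point;*
2. *$f_1,f_2$ are regular and $K$ contains no critical point.*

*Then the solutions of (MVI) are exactly the efficient points. The solutions of (MWVI), and also those of (SWVI), are exactly the weakly efficient points. All these sets are nonempty if $S$ is weakly compact.*

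*Proof* By Theorem 3.3, Lemma 2.2(3) applies to both components. The rest follows the argument for pseudoconvex functions in [16].

By (2.2), efficient points solve (MVI), weakly efficient points solve (MWVI), and solutions of (SWVI) are weakly efficient. If $y$ does not solve (SWVI), then for some $x\in S$ we have $f_i^\circ(y;x-y)<0$ for both $i$. So $y$ is not weakly efficient.

Now let $x,y\in S$ satisfy $f(y)-f(x)\in P$, and put $z_t=x+t(y-x)$. By quasiconvexity, $f_i(z_t)\le f_i(y)$ on $[0,1]$. If $f_i$ is constant on $[x,y]$, then (2.1) gives $\langle\partial f_i(z_t),y-x\rangle\ge0$ for $0<t<1$. Otherwise $f_i(z_s)<f_i(y)$ for some $s<1$. For $t<1$ close to $1$ we then have $f_i(z_s)<f_i(z_t)$, and hence $\langle\partial f_i(z_t),y-x\rangle>0$.

At least one component is nonconstant, so $\langle\partial f(z_t),y-z_t\rangle\subseteq P$ for $t<1$ close to $1$. Thus $y$ does not solve (MVI). If $f(y)-f(x)\in\operatorname{int}P$, both components are nonconstant, and $y$ does not solve (MWVI).

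Finally, continuous quasiconvex functions are weakly lower semicontinuous on a weakly compact convex set $S$. Minimizing $f_2$ over the minimizers of $f_1$ on $S$ gives an efficient point. □

The existence assertion uses neither the proper quasimonotonicity nor the closedness assumption of [14, Theorem 4.5].

Weakly efficient points in the interior of $S$ are critical. The next result allows such points.

**Theorem 4.2** *Let $n=2$, $C\equiv P$, and let $\partial f$ be $P$-quasimonotone. Assume one of the following:*

1. *$f_1,f_2$ satisfy Condition (M) and the set $Z$ of singular points is thin;*
2. *$f_1,f_2$ are regular and the set $Z$ of critical points is thin.*

*Then $f_1$ and $f_2$ are quasiconvex on $K$. If $\operatorname{int}S\ne\emptyset$, the solutions of (MWVI) are exactly the weakly efficient points.*

*Proof* Quasiconvexity follows from Theorem 3.1 or Theorem 3.2 by passing to limits of segments that avoid $Z$.

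Suppose $\langle\partial f(x),y-x\rangle\subseteq\operatorname{int}P$. Each $f_i$ then increases strictly near $x$ along $[x,y]$, and quasiconvexity gives $f_i(y)>f_i(x)$. Hence weakly efficient points solve (MWVI).

Conversely, let $x,y\in S$ satisfy $f_i(x)<f_i(y)$ for $i=1,2$. We may assume $x\in\operatorname{int}S$. Choose $t\in(0,1)$ such that $z=(1-t)x+ty$ satisfies $f_i(x)<f_i(z)$ for both $i$. Since $K\setminus Z$ is dense in $K$, a small change of $x$ ensures $z\notin Z$, and so $0\notin\partial f_i(z)$. Lemma 2.2(2) gives $\langle\partial f(z),y-z\rangle\subseteq\operatorname{int}P$. Thus $y$ does not solve (MWVI). □

**Example 4.1** Take $f$ from Example 3.1, and let $S$ be the triangle with vertices $y=(1,1)$, $(-1,0)$ and $(-1,1)$. For $x\in S\setminus\{y\}$, the vector $y-x=(\tau,\sigma)$ satisfies $\tau>0$ and $\sigma-\tau<0$. So $y$ solves (SVI), and hence (MVI) and (MWVI). However, $f(y)-f(-1,0)=(1,1)$. Therefore "thin" cannot be replaced by "nowhere dense" in Theorem 4.2(1).

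## 5 Variable cones and more than two criteria

In this section $X=\mathbb R^d$ and $f$ is at least $C^1$, so that $\langle\partial f(x),v\rangle=\{Df(x)v\}$.

An ordering structure is *continuous* if the intersection of $\operatorname{cl}C(x)$ with the closed unit ball depends continuously on $x$ in the Hausdorff metric. The cones $\operatorname{cl}C(x)$ and their duals $C(x)^*$ then have closed graphs. Also, an interior point of $C(x_0)$ is interior to $C(x)$ for all $x$ near $x_0$.

We first reduce the construction of counterexamples to the construction of a curve. After an affine change of coordinates, any given segment in $K$ has the form $\Sigma=[0,1]\times\{0\}\subseteq\mathbb R\times\mathbb R^{d-1}$. Write $C_t=\operatorname{cl}C(t,0)$.

**Lemma 5.1** *Let $d\ge n\ge2$, let $C$ be continuous, and let $e\in\operatorname{int}C_t$ for all $t\in[0,1]$. Let $\gamma:\mathbb R\to\mathbb R^n$ be a $C^\infty$ curve with $\gamma'\ne0$ on $[0,1]$. Assume that, for $s,t\in[0,1]$:*

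1. *if $s\ne t$ and $(t-s)\gamma'(s)\in C_t$, then $(t-s)\gamma'(t)\in\operatorname{int}C_t$;*
2. *if $\gamma'(t)\in C_t\cup(-C_t)$, $\lambda\in C_t^*\setminus\{0\}$ and $\lambda\cdot\gamma'(t)=0$, then $\lambda\cdot\gamma''(t)>0$;*
3. *$\gamma(1)-\gamma(0)\in\operatorname{int}C_1$ and $\gamma'(1)\notin C_1$.*

*Then there are an open convex set $K'\subseteq K$ and a $C^\infty$ map $f:K'\to\mathbb R^n$ such that $Df$ has rank $n$ everywhere and is $C$-strictly pseudomonotone. Moreover, on some compact convex set $S\subseteq K'$ with nonempty interior, a common solution of (SVI) and (MVI) is not weakly efficient.*

*Proof* The spaces $\gamma'(t)^\perp$ admit a continuous frame on $[0,1]$. Approximating it by polynomials, we obtain smooth $n\times(d-1)$ matrices $B(t)$ such that $[\gamma'(t),B(t)]$ has rank $n$ on $[0,1]$. Put
$$f(t,z)=\gamma(t)+B(t)z+N|z|^2e.$$
For $v=(\tau,u)$ we have
$$Df(t,0)v=\tau\gamma'(t)+B(t)u,\qquad D^2f(t,0)(v,v)=\tau^2\gamma''(t)+2\tau B'(t)u+2N|u|^2e.$$

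Let $T$ be the set of triples $(t,v,\lambda)$ such that
$$t\in[0,1],\quad |v|=|\lambda|=1,\quad\lambda\in C_t^*,\quad Df(t,0)v\in C_t,\quad\lambda\cdot Df(t,0)v=0.$$
It is compact and independent of $N$, and $\lambda\cdot e>0$ on it. On the compact subset where $\lambda\cdot(\tau^2\gamma''+2\tau B'u)\le0$, assumption (2) gives $u\ne0$. Hence we can fix $N$ so large that
$$\lambda\cdot D^2f(t,0)(v,v)>0\quad\text{on }T.\tag{5.1}$$

Let $K_k$ be the open $1/k$-neighborhood of $\Sigma$. For large $k$, it lies in $K$ and $Df$ has rank $n$ on it. Suppose that strict pseudomonotonicity fails on every such $K_k$, at a pair $x_k\ne y_k$. Put $v_k=(y_k-x_k)/|y_k-x_k|$. Then $Df(x_k)v_k\in C(y_k)$, and separation gives unit vectors $\lambda_k\in C(y_k)^*$ with
$$\lambda_k\cdot Df(y_k)v_k\le0\le\lambda_k\cdot Df(x_k)v_k.\tag{5.2}$$
Along a subsequence, $x_k\to(s,0)$, $y_k\to(t,0)$, $v_k\to v$ and $\lambda_k\to\lambda\in C_t^*$. In the limit, $Df(s,0)v\in C_t$ and $\lambda\cdot Df(t,0)v\le0$.

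If $s\ne t$, then $v=(\operatorname{sign}(t-s),0)$, which contradicts (1). If $s=t$, then $(t,v,\lambda)\in T$. By (5.2) and the mean value theorem, $\lambda_k\cdot D^2f(v_k,v_k)\le0$ at some point of $[x_k,y_k]$. In the limit this contradicts (5.1). So we may take $K'=K_k$ for some large $k$.

Let $y=(1,0)$, and let $S$ be the convex hull of $y$ and a small closed ball about the origin. By (3), $Df(y)(y-x)\notin C_1$ for all $x$ in this ball, and hence for all $x\in S\setminus\{y\}$. Thus $y$ solves (SVI), and therefore (MVI). Finally, $f(y)-f(0)\in\operatorname{int}C(y)$ by (3). □

**Theorem 5.1** *Let $d\ge n$, and let $C$ be a continuous ordering structure on an open convex set $K\subseteq\mathbb R^d$. The following are equivalent:*

1. *for every open convex $K'\subseteq K$, every $C^1$ map $f:K'\to\mathbb R^n$ whose Jacobian has rank $n$ everywhere and is $C$-pseudomonotone, and every convex $S\subseteq K'$, each solution of (MVI) is efficient;*
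2. *either $n=1$, or $n=2$ and $C$ is constant.*

*If (2) fails, there is a counterexample with all the properties listed in Lemma 5.1.*

*Proof* For $n=1$, statement (1) follows from the mean value theorem. If $n=2$ and $C$ is constant, choose a linear isomorphism $L$ with $L(C)=P$ and apply Theorem 4.1 to $L\circ f$. In the remaining two cases we construct a curve as in Lemma 5.1.

*Case (I): $n\ge3$.* Choose $\Sigma$ so short that the cones $C_t$ have a common interior point $e$. The hyperplane $\Pi=\{w:\sum_iw_i=0\}$ meets $\mathbb R^n_+$ only at $0$, and it contains orthonormal vectors $p,q$. Put
$$\gamma(t)=p\cos2\pi t+q\sin2\pi t+\delta te.$$
For small $\delta>0$, neither $\gamma'(t)$ nor $-\gamma'(t)$ ever lies in $\mathbb R^n_+$. Thus (1) and (2) of Lemma 5.1 hold vacuously. Since $\gamma(1)-\gamma(0)=\delta e$, assumption (3) holds as well.

*Case (II): $n=2$ and $C$ is not constant.* The cone $\operatorname{cl}C(x)$ is the sector between two polar angles $0\le\alpha(x)<\beta(x)\le\pi/2$, which depend continuously on $x$. Exchanging the coordinates of $\mathbb R^2$ if necessary, we may assume that $\alpha$ is not constant. Near a point where $\alpha$ is not locally constant, choose $\Sigma$ such that
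$$\alpha_0<\alpha_1,\qquad\max_t\alpha_t<\min_t\beta_t,$$
where $\alpha_t=\alpha(t,0)$ and $\beta_t=\beta(t,0)$. The cones $C_t$ then have a common interior point $e$.

Fix numbers $\theta_0,\theta_1$ with $\alpha_0<\theta_0+\pi<\theta_1<\alpha_1$, so that $\theta_0<0<\theta_1$. Choose $t_1\in(0,1)$ with $\alpha_t-\pi<\theta_0$ on $[0,t_1]$. Take a smooth function $\theta$ with $\theta'>0$, $\theta(0)=\theta_0$, $\theta(t_1)=0$ and $\theta(1)=\theta_1$. Then
$$\alpha_t-\pi<\theta(t)<\beta_t\qquad(0\le t\le1).\tag{5.3}$$

Let $\gamma'=r\,(\cos\theta,\sin\theta)$, where $r$ is a positive smooth function. As $r$ varies, the vectors $\int_0^1\gamma'$ form a convex cone whose closure contains every direction $\theta(t)$. Since $\theta_1-\theta_0>\pi$, this convex cone is dense in $\mathbb R^2$, and hence equals $\mathbb R^2$. Choose $r$ so that $\gamma(1)-\gamma(0)=e$. As $0<\theta_1<\alpha_1$, assumption (3) holds.

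If $s<t$ and $\gamma'(s)\in C_t$, then (5.3) gives $\alpha_t\le\theta(s)<\theta(t)<\beta_t$. If $s>t$ and $-\gamma'(s)\in C_t$, it gives $\alpha_t-\pi<\theta(t)<\theta(s)\le\beta_t-\pi$. This proves (1).

In the situation of (2), inequality (5.3) leaves only the possibilities $\theta(t)=\alpha_t$ and $\theta(t)=\beta_t-\pi$. In both, $\lambda=|\lambda|(-\sin\theta(t),\cos\theta(t))$. Hence $\lambda\cdot\gamma''(t)=|\lambda|\,r(t)\theta'(t)>0$. □

For $n\ge3$ the failure is caused neither by a small domain nor by constraints. The last result applies to every constant cone, and in particular shows that Theorem 4.2 does not extend to three criteria.

**Theorem 5.2** *Let $n\ge3$, and let $C$ be an ordering structure on $\mathbb R^{n+2}$ whose cones contain a common open ball. There is a real analytic map $f:\mathbb R^{n+2}\to\mathbb R^n$ such that:*

1. *$Df$ is $C$-strictly pseudomonotone and has rank $n$ outside a subspace of codimension two;*
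2. *the origin solves (SVI) and (MVI) on $S=\mathbb R^{n+2}$, but is not weakly efficient.*

*Proof* We may assume that the common ball has center $e$ with $|e|=1$ and radius $\rho$. Let $\Gamma$ be the open convex cone that it generates. Take $\Pi,p,q$ as in Case (I), and put
$$\gamma(t)=p\cos t+q\sin t+\delta\cos(t/2)\,e.$$
For small $\delta>0$ there are $\kappa,L>0$ such that $\operatorname{dist}(\pm\gamma'(t),\mathbb R^n_+)\ge2\kappa$ and $|\gamma''(t)|\le L$ for all $t$. Choose positive numbers $A,\varepsilon,N$, in this order, with
$$2\kappa\sqrt{2A}>L/\rho,\qquad\varepsilon\exp(4\pi^2A)<\delta,\qquad2\varepsilon N\kappa^2>L/\rho.$$
On $\mathbb R\times\Pi\times\mathbb R^2\cong\mathbb R^{n+2}$ define
$$\Psi(t,z,s)=\varepsilon\exp(At^2+N|z|^2+N|s|^2),\qquad f(t,z,s)=\gamma(t)+z+\Psi(t,z,s)\,e.$$
For $v=(\tau,u,\sigma)$ we have
$$Df\,v=\tau\gamma'+u+(D\Psi\,v)e,\qquad D^2f(v,v)=\tau^2\gamma''+D^2\Psi(v,v)\,e,$$
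$$D^2\Psi(v,v)=\frac{(D\Psi\,v)^2}{\Psi}+2\Psi\,(A\tau^2+N|u|^2+N|\sigma|^2).$$
If $s\ne0$, the range of $Df$ contains $e$, and therefore also $\Pi$. So $Df$ has rank $n$ there.

We claim that, at every point,
$$v\ne0,\quad Df\,v\in\mathbb R^n_+\quad\Longrightarrow\quad D^2f(v,v)\in\Gamma.\tag{5.4}$$
The hypothesis gives $|u|+|D\Psi\,v|\ge2\kappa|\tau|$. If $|D\Psi\,v|\ge\kappa|\tau|$, the arithmetic–geometric mean inequality yields $D^2\Psi(v,v)\ge2\kappa\sqrt{2A}\,\tau^2$. If $|u|\ge\kappa|\tau|$, then $D^2\Psi(v,v)\ge2\varepsilon N\kappa^2\tau^2$. Since also $D^2\Psi(v,v)>0$, in all cases $\rho D^2\Psi(v,v)>L\tau^2$. This proves (5.4).

Let $v=y-x$ and $\omega(r)=Df(x+rv)v$, and suppose $\omega(0)\in C(y)$. By (5.4), $\omega'(r)\in\Gamma\subseteq\operatorname{int}\mathbb R^n_+$ whenever $\omega(r)\in\mathbb R^n_+$. So $\omega$ cannot leave $\mathbb R^n_+$ for $r\ge0$, and $\omega'\in\Gamma$ on $[0,1]$. Therefore $\omega(1)\in C(y)+\Gamma\subseteq\operatorname{int}C(y)$. This proves (1).

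The range of $Df(0)$ is $\Pi$, which does not meet $P$. Hence the origin solves (SVI), and so (MVI). On the other hand,
$$f(0)-f(2\pi,0,0)=\big(2\delta+\varepsilon-\varepsilon\exp(4\pi^2A)\big)e\in\operatorname{int}C(0).$$
This proves (2). □

## 6 Conclusion

For two Lipschitz criteria with independent subgradients, Pareto quasimonotonicity of the product subdifferential together with Condition (M) is equivalent to pseudoconvexity of each criterion. For regular criteria it is enough to exclude Pareto critical points. In both settings the Minty inequality characterizes efficiency. The Minty principle fails, even for smooth functions with a strictly pseudomonotone Jacobian of full rank, for every continuous ordering structure with three or more criteria and for every nonconstant continuous one with two. Kernels other than $\eta(x,y)=x-y$ have not been considered here.
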